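\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\lp}{\lesssim_{\P}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\Large Causal Inference in Nonlinear Factor Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
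This paper gives a short, self-contained proof of the main results of
\citet{Feng} on treatment effects with noisily measured confounders: the uniform
rate of the local regression estimators, and the asymptotic normality of the
doubly robust estimator built from them. The required sup-norm bound for local
principal components is derived from the eigenvalue equation with one row
deleted. One linearization then serves both the outcome and the treatment
equations, and one moment calculation removes both first-order remainders of the
score. The only concentration tool is Bernstein's inequality. The proof covers
the general form of the results, with multi-valued treatments, general
quasi-likelihoods, and measurement errors correlated with the outcome or
treatment. It uses fewer assumptions and removes a factor $\sqrt{\log n}$ from
the rate condition.
\end{abstract}

\section{Introduction}

In many observational studies the variables that drive selection into treatment
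are seen only through a large number of noisy proxies. \citet{Feng} shows that
root-$n$ inference remains possible even when the proxies depend on the
confounders in an unknown nonlinear way. The estimator finds $K$ neighbors for
each unit, applies principal component analysis (PCA) to their proxies, runs
local regressions on the loadings, and inserts the fitted values in a doubly
robust score. The main theorem states that the result is asymptotically linear
and that its $t$-statistic is asymptotically normal.

Two kinds of dependence make the theorem difficult. The loadings must be
accurate unit by unit, although the estimated factors depend on each unit's
noise, may be weak and of very different strengths, and are computed from
heavy-tailed data. In addition, the same observations are used to fit the
regressions and to evaluate the score. The existing proof imports the bound on
the loadings from a companion paper \citep[Theorem 4.2]{Feng23}. It then
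controls the local Hessians by symmetrization and an entropy integral, and
divides the remainder of the score into cases that call for two different
conditioning arguments and three double sums.

This paper replaces that chain, including the imported theorem, by three
lemmas. There are three simplifications. First, the eigenvalue equation shows
that a leading right singular vector lies within $|w_j|$ of the leading subspace
computed without row $j$, where $w$ is the matching left singular vector. Using
this for rows and for columns bounds the sup-norms of the two vectors by a
constant plus a vanishing multiple of themselves. Strong and weak factors are
treated alike, and no $\sin\Theta$ theorem is needed. Second, we expand the
gradient of the local criterion once, at the true index. Concentration is then
needed at that point only, and concavity yields the rate and the linearization
together. Third, all approximation and loading errors are kept in a single bias
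term that is fixed given the design. Both first-order remainders of the score
then have the same form, and a second-moment calculation disposes of them.

After a review of related work, Section \ref{sec:model} sets up the model and
Section \ref{sec:est} recalls the estimator. Section \ref{sec:main} states the
assumptions and theorems, and Section \ref{sec:conc} concludes. Complete proofs
are in the Appendix.

\subsection{Related Literature}

The model, the estimator and the theorems are due to \citet{Feng}. So are the
broad order of the argument (loadings, local regressions, score) and the use of
truncation with Bernstein's inequality. \citet{Abadie} and \citet{Deaner} also
obtain doubly robust inference with latent confounders, but for different
estimators that use cross-fitting. \citet{Chen} avoid sample splitting through
stability conditions on the first step.

Our treatment of PCA belongs to the leave-one-out literature. Bounding the
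sup-norm of an eigenvector in terms of itself is a device found in \citet{Abbe},
and \citet{Choi} and \citet{Fan} apply leave-one-out methods to weak factors.
The closest precedents for our deletion step are \citet[Theorem 2.1]{Zhang}, who
bound the movement of a singular subspace when a column is removed, and
\citet{Tong}, who compare a singular vector with its projection on a
leave-one-out subspace. We prove the elementary version that we need. The use of
concavity to localize an estimator is standard \citep{Hjort}, as is the
separation of a double sum into own-observation terms and a degenerate
$U$-statistic \citep[see, e.g.,][]{Powell,Cattaneo}.

\section{Basic Framework}\label{sec:model}

We work in the general setting of the Supplemental Appendix of \citet{Feng},
which contains the binary setting of that paper's main text. For $i\in[n]$ we
observe a treatment $t_i\in\{0,\dots,J\}$, an outcome $y_i=y_i(t_i)$,
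confounders $z_i$ and proxies $x_i\in\mathbb R^p$. The confounders $\alpha_i$
are latent. Let $d_i(t)=1(t_i=t)$ and $d_i=(d_i(0),\dots,d_i(J))'$. Fix two
levels $t\ne s$. The target is $\theta=\E[y_i(t)\mid t_i=s]$, and the model is
\begin{align*}
y_i(t)&=\zeta_i+\epsilon_i, & \zeta_i&=\psi_\Y(\kappa_i^\Y), &
  \kappa_i^\Y&=\mu(\alpha_i)+z_i'\beta,\\
d_i&=\varrho_i+v_i, & \varrho_i&=\psi_\D(\kappa_i^\D), &
  \kappa_i^\D&=e(\alpha_i)+\Gamma z_i\in\mathbb R^J,
\end{align*}
where $\epsilon_i$ and $v_i$ have mean zero given $(\alpha_i,z_i)$. The inverse
links $\psi_\Y,\psi_\D$ are known, the functions $\mu$ and
$e=(e_1,\dots,e_J)'$ are not, and
$\varrho_i=(\varrho_{i,0},\dots,\varrho_{i,J})'$ collects the propensity scores.
The proxies satisfy
\[
x_{il}=\eta_l(\alpha_i)+u_{il},\qquad \E[u_{il}\mid\F_0]=0,\qquad
\F_0=\sigma(\alpha_1,\dots,\alpha_n),
\]
or $X=H+U$ in terms of $n\times p$ matrices. Limits are taken as
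$n,p,K\to\infty$, with $J$ and the dimensions of $\alpha_i$ and $z_i$ fixed.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for
the largest absolute entry, and $\E_n$ for the average over $i\in[n]$. Put
\[
L=\log(n\vee p),\qquad \delta=\sqrt{(K\wedge p)/L}.
\]
\emph{All stochastic orders are uniform over free indices.} Thus $a_i\lp b_i$,
or $a_i=O_\P(b_i)$, means that with probability approaching one (w.p.a.\ 1),
$\|a_i\|\le C_nb_i$ for all $i$, with a single $C_n$ that is bounded in
probability. We write $a_i=o_\P(b_i)$ if $C_n\to_\P0$, and call an array
\emph{bounded} if it is $O_\P(1)$. The letters $c,C$ denote positive constants.

\section{Outline of Estimation Procedure}\label{sec:est}

\paragraph{Step 1: Matching and local PCA.}
Split the columns of $X$ into blocks $X^\dagger$ and $X^\ddagger$, the second
having $q\asymp p$ columns. Let $\N_i$ be the set of $K$ nearest neighbors of
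unit $i$, computed from $X^\dagger$ and including $i$. Let $X_i,H_i,U_i$ be the
$K\times q$ submatrices of $X^\ddagger,H^\ddagger,U^\ddagger$ with rows in
$\N_i$, and let $Z_i$ have rows $z_j'$, $j\in\N_i$. The numbers of components
$\dd_i$ are nonrandom and bounded. Let the columns of $\wh F_i/\sqrt q$ and
$F_i/\sqrt q$ be the first $\dd_i$ right singular vectors of $X_i$ and $H_i$,
respectively. The estimated loadings, target loadings and approximation error
are
\[
\wh\Lambda_i=X_i\wh F_i/q,\qquad \Lambda_i=H_iF_i/q,\qquad
\Xi_i=H_i-\Lambda_iF_i'.
\]

\paragraph{Step 2: Local quasi-maximum likelihood (QMLE).}
Each equation has a quasi-log-likelihood $\cL(\kappa,Y)$, written as a function
of the index $\kappa$ and the response $Y$, with gradient
\begin{equation}\label{eq:score}
\nabla\cL(\kappa,Y)=A(\kappa)\{Y-\psi(\kappa)\}
\end{equation}
for a known $A$. Derivatives are always taken in $\kappa$. Put
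$\ell_j(\kappa)=d_j(t)\cL_\Y(\kappa,y_j)$ for the outcome and
$\ell_j(\kappa)=\cL_\D(\kappa,d_j)$ for the treatment. The labels $\Y,\D$ are
omitted in statements that apply to both equations. Let
$\cS_i\subset\mathbb R^{\N_i}$ be the column space of $(\wh\Lambda_i,Z_i)$.
Maximize $\sum_{j\in\N_i}\ell_j(g_j)$ over arrays $(g_j)_{j\in\N_i}$ whose
coordinates, viewed as vectors indexed by $j$, lie in $\cS_i$. Let $\wh\kappa_i$
be the value of a maximizer at $j=i$, and set
$\wh\zeta_i=\psi_\Y(\wh\kappa_i^\Y)$ and
$\wh\varrho_i=\psi_\D(\wh\kappa_i^\D)$.

\paragraph{Step 3: Counterfactual analysis.}
With $\wh\pi=\E_n[d_i(s)]$ and $\wh\omega_i=\wh\varrho_{i,s}/\wh\varrho_{i,t}$,
define
\begin{align*}
\wh\theta&=\wh\pi^{-1}\,\E_n\big[d_i(s)\wh\zeta_i
   +\wh\omega_id_i(t)(y_i-\wh\zeta_i)\big],\\
\wh\sigma^2&=\wh\pi^{-2}\,\E_n\big[d_i(s)(\wh\zeta_i-\wh\theta)^2
   +\wh\omega_i^2d_i(t)(y_i-\wh\zeta_i)^2\big].
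\end{align*}
The population counterparts of $\wh\pi$ and $\wh\omega_i$ are $\pi=\P(t_i=s)$
and $\omega_i=\varrho_{i,s}/\varrho_{i,t}$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

Let $\F$ be a sigma field on which all $\alpha_i,z_i,\N_i,\wh\Lambda_i$ are
measurable. Let $P_i$ be the orthogonal projection on the column space of
$\Lambda_i$, let $\lambda_{ij}'$ be the row of $\Lambda_i$ for unit $j$, and let
$\upsilon_i>0$ be the smallest eigenvalue of
$\Upsilon_i=(\Lambda_i'\Lambda_i/K)^{1/2}$.

\begin{assumption}[Unconfoundedness and Overlap]\label{as:id}
The vectors $(y_i(t),t_i,\alpha_i,z_i)$ are i.i.d. For each level $k$, $y_i(t)$
is independent of $d_i(k)$ given $(\alpha_i,z_i)$, and $\varrho_{i,k}\ge c$
almost surely.
\end{assumption}

\begin{assumption}[Regularities]\label{as:reg}
The $z_i$ and the $\eta_l$ are bounded by a constant, and
$\{Z_i'(I-P_i)Z_i/K\}^{-1}=O_\P(1)$. For some $\nu>2$,
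$\E[|u_{il}|^{2+\nu}\mid\F_0]\lp1$ and $\E[|\epsilon_i|^{2+\nu}\mid\F]\lp1$.
\end{assumption}

\begin{assumption}[Independence of Errors]\label{as:ind}
Given $\F_0$, the $u_{il}$ are independent over $(i,l)$. Given $\F$, the pairs
$(\epsilon_i,v_i)$ are independent over $i$.
\end{assumption}

\begin{assumption}[Local Approximation]\label{as:pca}\leavevmode
\begin{itemize}
\item[(a)] $\|F_i\|_{\max}\lp1$ and $\|\Lambda_i\Upsilon_i^{-1}\|_{\max}\lp1$.
\item[(b)] With $r_{\eta,i}=\|\Xi_i\|_{\max}$, we have
$\delta^{-1}+r_{\eta,i}=o_\P(\upsilon_i)$.
\item[(c)] For some bounded vectors $\mathfrak b_i$ and $\mathfrak c_{ik}$, both
\[
r_{\mu,i}=\max_{j\in\N_i}|\mu(\alpha_j)-\lambda_{ij}'\mathfrak b_i|
\quad\text{and}\quad
r_{e,i}=\max_{k\in[J]}\max_{j\in\N_i}|e_k(\alpha_j)-\lambda_{ij}'\mathfrak c_{ik}|
\quad\text{are } o_\P(1).
\]
\end{itemize}
\end{assumption}

\begin{assumption}[Local QMLE]\label{as:qmle}
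In each equation, $A$ is $C^1$, $\psi$ is $C^2$, and $\nabla^2\cL(\kappa,Y)$ is
negative definite for all $\kappa$ and all $Y$ in the support of the response.
For some $\Delta>0$,
$\|\nabla^2\ell_j(\kappa_j+h)-\nabla^2\ell_j(\kappa_j)\|\le B_j\|h\|$ whenever
$\|h\|\le\Delta$, where $K^{-1}\sum_{j\in\N_i}B_j\lp1$.
\end{assumption}

Correlation of the measurement errors with the outcome or treatment is measured
by
\[
\m=\max_{i\in[n]}\Big(\big|\E[\epsilon_i\mid\F,t_1,\dots,t_n]\big|
   +\big\|\E[v_i\mid\F]\big\|\Big).
\]

\begin{remark}[Comparison of assumptions]\label{rem:compare}
These conditions are contained in Assumptions SA-3.1--SA-3.6 of \citet{Feng},
and $\m$ is at most the quantity $\mathfrak m_p$ used there. In that paper
$A=\psi_\Y^{(1)}/V_\Y(\psi_\Y)$ for the outcome, and the nonzero entries of $A$
are $1/V_{\D,k}$ for the treatment. They are $C^1$ because the inverse links and
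variance functions are $C^2$, and the latter cannot vanish if the quasi-scores
are to be defined.

The main text of \citet{Feng} is the case $J=1$, $(t,s)=(0,1)$, with least
squares and logit. Assumption \ref{as:qmle} then holds with $B_j=0$ and $B_j=1$,
respectively. There the array $(\epsilon_i,v_i)$ is independent of $U$ given the
confounders. If $\F$ is generated by the confounders and $X$, this array
therefore has the same law given $\F$ as given the confounders. Hence
Assumptions 1--5 of that text imply ours, and $\m=0$ by unconfoundedness.

We do not use the conditions of \citet{Feng} on the ratios of consecutive
singular values, on the support and density of $\alpha_i$, or on the matching
distance. The last two remain useful for verifying Assumption \ref{as:pca}.
\end{remark}

\subsection{Theoretical Results}

The first result concerns the local regressions.

\begin{thm}[Local QMLE]\label{thm:rate}
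Let Assumptions \ref{as:id}--\ref{as:qmle} hold, with
$(np)^{2/\nu}\delta^{-2}=O(1)$ and $\m=o_\P(1)$. Then, uniformly over $i\in[n]$,
\[
|\wh\zeta_i-\zeta_i|\lp\delta^{-1}+r_{\eta,i}+r_{\mu,i}+\m,\qquad
\|\wh\varrho_i-\varrho_i\|\lp\delta^{-1}+r_{\eta,i}+r_{e,i}+\m .
\]
\end{thm}

The second is the main theorem.

\begin{thm}[Causal Inference]\label{thm:clt}
Let Assumptions \ref{as:id}--\ref{as:qmle} hold, with
$(np)^{2/\nu}\delta^{-2}=O(1)$ and
\begin{equation}\label{eq:rate}
\sqrt n\,\big(\delta^{-2}+\m^2+\E_n[r_{\eta,i}^2+r_{\mu,i}^2+r_{e,i}^2]\big)
=o_\P(1).
\end{equation}
Put $\varphi_i=\pi^{-1}\{d_i(s)(\zeta_i-\theta)+\omega_id_i(t)(y_i-\zeta_i)\}$.
Then
\begin{itemize}
\item[(a)] $\sqrt n(\wh\theta-\theta)=n^{-1/2}\sum_{i=1}^n\varphi_i+o_\P(1)$;
\item[(b)] if $\sigma^2=\mathrm{Var}(\varphi_i)>0$, then
$\sqrt n(\wh\theta-\theta)/\wh\sigma\rightsquigarrow\mathsf N(0,1)$.
\end{itemize}
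\end{thm}

By Remark \ref{rem:compare}, these statements contain Theorems 4.1 and 4.2 of
\citet{Feng} and their general versions, Theorems SA-4.1 and SA-4.2. The rate
condition there is \eqref{eq:rate} with $\sqrt{n\log n}$ in place of $\sqrt n$.

\section{Conclusion}\label{sec:conc}

This paper has proved asymptotic normality of the local PCA treatment effect
estimator by elementary means. The regression and inference steps use only two
properties of the space spanned by the estimated loadings and the covariates:
its elements have comparable maximum and root mean square, and it nearly
contains the true indices. Any other first step with these properties can be
analyzed in the same way. The extension of \citet{Feng} to uniform inference on
counterfactual distributions is not treated here.

\appendix
\section{Proofs}

Assumptions \ref{as:id}--\ref{as:qmle}, $np=O(\delta^\nu)$ and $\m=o_\P(1)$ are
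in force throughout, as they hold under either theorem.

\subsection{Additional notation and useful facts}

We use the matrix Bernstein inequality \citep[Theorem 1.6]{Tropp}. If $Y_k$ are
finitely many independent centered $m_1\times m_2$ matrices with $\|Y_k\|\le R$
and $\|\sum\E Y_kY_k'\|\vee\|\sum\E Y_k'Y_k\|\le V$, then
\begin{equation}\label{eq:bern}
\P\Big(\Big\|\sum Y_k\Big\|\ge x\Big)\le(m_1+m_2)
\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big),\qquad x>0 .
\end{equation}

Collect the regression errors in $\xi_j=(d_j(t)\epsilon_j,\,v_j')'$, and center
them in two ways:
\[
\bar\xi_j=\xi_j-\E[\xi_j\mid\F],\qquad
\tilde\xi_j=\xi_j-\big(d_j(t)\E[\epsilon_j\mid\F,t_j],\ \E[v_j\mid\F]'\big)'.
\]
Given $\F$, the pairs $(\bar\xi_j,\tilde\xi_j)$ are independent and centered,
with bounded moments of order $2+\nu$. Conditional independence gives
$\E[\epsilon_j\mid\F,t_j]=\E[\epsilon_j\mid\F,t_1,\dots,t_n]$, so
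$\|\xi_j-\tilde\xi_j\|\le\m$. When $\m=0$ the three vectors coincide.

The rows of $\Lambda_i=H_iF_i/q$ have norm at most $\|H\|_{\max}\le C$. Hence
$\upsilon_i\le C$, and Assumption \ref{as:pca} shows that $r_{\eta,i}=o_\P(1)$
and that the true indices $\kappa_j$ are bounded. At these indices,
\begin{equation}\label{eq:derivs}
\nabla\ell_j(\kappa_j)=A_j\xi_j,\qquad
\nabla^2\ell_j(\kappa_j)=-\Omega_j+T_j(\xi_j),
\end{equation}
where the matrices $A_j,\Omega_j$ and the linear maps $T_j$ are bounded and
$\F$-measurable. Indeed, $\nabla^2\cL$ is affine in $Y$ by \eqref{eq:score}, so
it suffices to substitute $y_j(t)=\zeta_j+\epsilon_j$ and $d_j=\varrho_j+v_j$.
This gives $\Omega_j=-\varrho_{j,t}\nabla^2\cL_\Y(\kappa_j,\zeta_j)$ for the
outcome and $\Omega_j=-\nabla^2\cL_\D(\kappa_j,\varrho_j)$ for the treatment.

The convex hull of the support of the response is a closed interval or a
simplex, and it contains the conditional mean $\psi(\kappa_j)$. For $Y$ in this
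hull, $\nabla^2\cL(\kappa,Y)$ is negative definite and jointly continuous. By
compactness and overlap, the $\Omega_j$ are positive definite with bounded
inverses.

\subsection{Technical Lemmas}

\begin{lem}[Maximal Inequality]\label{lem:max}
Given a sigma field $\G$, let $\chi_k$ be at most $np$ independent centered
variables with $\E[|\chi_k|^{2+\nu}\mid\G]\lp1$. Consider $O((n\vee p)^2)$ sums
$S=\sum_{k\in I}\chi_kC_k$. In each sum, $I$ is $\G$-measurable, the $C_k$ are
matrices with at most $n\vee p$ rows and columns, and $(C_k)_{k\in I}$ is
independent of $(\chi_k)_{k\in I}$ given $\G$. Suppose that $\|C_k\|\le1$ and
$\|\sum C_kC_k'\|\vee\|\sum C_k'C_k\|\le N$ for a nonrandom
$N\ge c(K\wedge p)$. Then $\|S\|\lp\sqrt{NL}$, uniformly over the sums.
\end{lem}

\begin{proof}
Work conditionally on $\G$, on a $\G$-measurable event of arbitrarily high
probability where the moments are at most $C$. The probability that some
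$|\chi_k|$ exceeds $\delta$ is at most $Cnp\,\delta^{-2-\nu}\to0$. The absolute
values of the means of $\chi_k1(|\chi_k|\le\delta)$ sum to at most
$Cnp\,\delta^{-1-\nu}\to0$. We may therefore replace the $\chi_k$ by their
truncated and recentered versions. For each sum, condition also on its weights
and apply \eqref{eq:bern} with $R=2\delta$, $V=O(N)$ and $x=C'\sqrt{NL}$. Since
$\delta\sqrt{NL}=O(N)$, the probability is at most $2(n\vee p)^{-3}$ for large
$C'$. A union bound finishes the proof.
\end{proof}

Apply the lemma with $\G=\F$ and $N=K$ to the coordinates of $\bar\xi_j$ and of
$\tilde\xi_j$. For any array of $\F$-measurable scalars $c_{ij}$, with
$c_i=\max_{j\in\N_i}|c_{ij}|$, we obtain
\begin{equation}\label{eq:avg}
\frac1K\sum_{j\in\N_i}c_{ij}\bar\xi_j=O_\P(c_i\delta^{-1}),\qquad
\frac1K\sum_{j\in\N_i}c_{ij}\xi_j=O_\P\big(c_i(\delta^{-1}+\m)\big).
\end{equation}

\begin{lem}[Local PCA]\label{lem:pca}\leavevmode
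\begin{itemize}
\item[(a)] $\|\wh\Lambda_i-\Lambda_iR_i\|_{\max}\lp\delta^{-1}+r_{\eta,i}$,
where $R_i=F_i'\wh F_i/q$ has singular values $1+o_\P(1)$.
\item[(b)] $\|g\|_{\max}\lp\|g\|/\sqrt K$, uniformly over $i$ and $g\in\cS_i$.
\end{itemize}
\end{lem}

\begin{proof}
We drop the subscript $i$; all bounds are uniform in it. Write $X=M+E$ with
$M=\Lambda F'$ and $E=\Xi+U$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular
values of $X$, and let $x_j',u_j'$ be the rows of the local matrices $X,U$. Let
$X_{-j}$ be $X$ with row $j$ deleted, and let $\cV_j$ be the span of its first
$\dd$ right singular vectors.

\smallskip\noindent\emph{Step 1: Noise bounds.}
Take $\G=\F_0\vee\sigma(X^\dagger)$. This sigma field determines $H$ and the
neighborhoods, and $U^\ddagger$ has the same law given $\G$ as given $\F_0$.
Lemma \ref{lem:max} yields
\begin{equation}\label{eq:noise}
\|U\|\lp\sqrt{Kq}/\delta,\qquad
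|u_j'g|\lp\sqrt{qL}\,\|g\|_{\max}\quad\text{for all $j$ and } g\in\cV_j .
\end{equation}
For the first bound, use the matrix units as weights and $N=K\vee q$. For the
second, choose as a function of $X_{-j}$ a $\frac12$-net of the unit ball of
$(\cV_j,\|\cdot\|_{\max})$ with at most $5^\dd$ points. These points are
independent of $u_j$ given $\G$, so the lemma applies with scalar weights and
$N=q$. The supremum of $|u_j'g|$ over the ball is at most twice its maximum over
the net. The same argument gives \eqref{eq:noise} for $X'$, with $K$ and $q$
exchanged.

It follows that $\|E\|\lp\sqrt{Kq}(\delta^{-1}+r_\eta)$. The matrix $M$ has rank
$\dd$ and smallest nonzero singular value $\upsilon\sqrt{Kq}$. By Weyl's
inequality and Assumption \ref{as:pca}(b), $\gamma_{\dd+1}\le\|E\|$ and
\[
\iota:=\sqrt{Kq}\,(\delta^{-1}+r_\eta)/\gamma_\dd=o_\P(1).
\]
Each row and column of $X$ has norm at most
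$C\sqrt{K\vee q}+\|U\|\lp\sqrt{Kq}/\delta$. Thus, w.p.a.\ 1, these norms,
$\|E\|$ and $\gamma_{\dd+1}$ are all at most $\gamma_\dd/2$.

\smallskip\noindent\emph{Step 2: Deleting a row.}
Let $(\gamma,w,f)$ be one of the first $\dd$ singular triples, so that
$Xf=\gamma w$, $X'w=\gamma f$ and $\|w\|=\|f\|=1$. Put
\[
D=\sqrt K\|w\|_{\max}+\sqrt q\|f\|_{\max}\ \ge 2.
\]
Since $X'X=X_{-j}'X_{-j}+x_jx_j'$, the eigenvalue equation reads
\[
(\gamma^2I-X_{-j}'X_{-j})f=\gamma w_jx_j .
\]
The matrix on the left preserves $\cV_j$ and $\cV_j^\perp$. On $\cV_j^\perp$ its
eigenvalues are at least $\gamma^2-\gamma_{\dd+1}^2\ge\gamma^2/2$, because
$X_{-j}'X_{-j}\preceq X'X$. So if $f=g+h$ with $g\in\cV_j$ and $h\perp\cV_j$,
then
\[
\|h\|\le2|w_j|\,\|x_j\|/\gamma\le|w_j| .
\]
Now $|u_j'f|\le|u_j'g|+\|U\|\,|w_j|$ and $\|g\|_{\max}\le\|f\|_{\max}+|w_j|$.
Using \eqref{eq:noise} and $\sqrt L\asymp\sqrt{K\wedge q}/\delta$, we get
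$\|Uf\|_{\max}\lp\sqrt q\,D/\delta$. As $\|\Xi f\|_{\max}\le\sqrt q\,r_\eta$,
\begin{equation}\label{eq:Ef}
\|Ef\|_{\max}\lp\sqrt q\,(\delta^{-1}+r_\eta)D .
\end{equation}

\smallskip\noindent\emph{Step 3: Bounding $D$.}
The columns of $\Lambda\Upsilon^{-1}/\sqrt K$ are an orthonormal basis of the
column space of $M$. By Assumption \ref{as:pca}(a),
$\sqrt K\|Mf\|_{\max}\lp\|Mf\|\le\gamma+\|E\|\le2\gamma$. From $\gamma w=Mf+Ef$
and \eqref{eq:Ef},
\[
\sqrt K\|w\|_{\max}\lp1+\iota D .
\]
The same argument for $X'$, with the basis $F/\sqrt q$, gives
$\sqrt q\|f\|_{\max}\lp1+\iota D$. Adding the two bounds and using
$\iota=o_\P(1)$ shows that $D\lp1$.

\smallskip\noindent\emph{Step 4: Conclusion.}
The columns of $\wh\Lambda-\Lambda R=E\wh F/q$ are the vectors $Ef/\sqrt q$, so
\eqref{eq:Ef} gives the bound in (a). A unit vector in the column space of
$\wh\Lambda$ equals $Xh$ for some $\|h\|\le1/\gamma_\dd$. It therefore lies
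within $\|E\|/\gamma_\dd=o_\P(1)$ of $Mh$, which is in the column space of
$\Lambda$. Likewise, each unit vector in the column space of $\wh F$ lies within
$o_\P(1)$ of that of $F$, which is the claim about $R$.

For (b), write $g=g_1+Zb$ with $g_1$ in the column space of $\wh\Lambda$. By
Assumption \ref{as:reg} and the preceding paragraph,
\[
\sqrt K\|b\|\lp\|(I-P)Zb\|\le\|g\|+o_\P(1)\|g_1\|,\qquad
\|g_1\|\le\|g\|+C\sqrt K\|b\| .
\]
Hence $\|g_1\|+\sqrt K\|b\|\lp\|g\|$. Finally, $D\lp1$ gives
$\|g\|_{\max}\lp\|g_1\|/\sqrt K+\|b\|$.
\end{proof}

\begin{lem}[Linearization]\label{lem:lin}
Consider either equation, and let $r_i$ be $r_{\mu,i}$ or $r_{e,i}$ accordingly.
There are $\F$-measurable numbers $0\le a_i\lp\delta^{-1}+r_{\eta,i}+r_i$ such
that, with $\rho_i=\delta^{-1}+\m+a_i$,
\begin{equation}\label{eq:lin}
\wh\kappa_i-\kappa_i=\tau_i+\frac1K\sum_{j\in\N_i}W_{ij}\bar\xi_j+O_\P(\rho_i^2).
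\end{equation}
Here $\tau_i=O_\P(\rho_i)$ and $W_{ij}=O_\P(1)$ are $\F$-measurable. Maximizers
exist for all $i$ w.p.a.\ 1, and $\wh\kappa_i-\kappa_i=O_\P(\rho_i)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:pca}(a), each coordinate of $(\kappa_j)_{j\in\N_i}$ is within
$O_\P(\delta^{-1}+r_{\eta,i}+r_i)$ of $\cS_i$ in the sup-norm. For the outcome
use $\wh\Lambda_iR_i^{-1}\mathfrak b_i+Z_i\beta$, and for the treatment use
$\mathfrak c_{ik}$ and the rows of $\Gamma$. By Lemma \ref{lem:pca}(b),
orthogonal projection on $\cS_i$ is a bounded operator in the sup-norm. Write
the coordinatewise projection of $(\kappa_j)_{j\in\N_i}$ as
$(\kappa_j+a_{ij})_{j\in\N_i}$. Then $a_i=\max_j\|a_{ij}\|$ is $\F$-measurable
and has the stated order. In particular, $\rho_i=o_\P(1)$.

Use $\sqrt K$ times an $\F$-measurable orthonormal basis of $\cS_i$ for each
coordinate of the index. The feasible arrays are then
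$\kappa_j+a_{ij}+\Pi_{ij}b$, with $b$ unrestricted and
$K^{-1}\sum_{j\in\N_i}\Pi_{ij}'\Pi_{ij}=I$. The $\Pi_{ij}$ are bounded by Lemma
\ref{lem:pca}(b). Let $G_i(b)$ be the gradient in $b$ of the concave criterion
$K^{-1}\sum_{j\in\N_i}\ell_j(\kappa_j+a_{ij}+\Pi_{ij}b)$. By \eqref{eq:derivs}
and Assumption \ref{as:qmle},
\[
\nabla\ell_j(\kappa_j+h)=A_j\xi_j-\Omega_jh+T_j(\xi_j)h+O(B_j\|h\|^2),
\qquad\|h\|\le\Delta .
\]
Take $h=a_{ij}+\Pi_{ij}b$, multiply by $\Pi_{ij}'$, and average over
$j\in\N_i$. By \eqref{eq:avg}, the averages of $\Pi_{ij}'T_j(\xi_j)a_{ij}$ and
$\Pi_{ij}'T_j(\xi_j)\Pi_{ij}$ are $O_\P(\rho_i^2)$ and $O_\P(\rho_i)$. Hence,
uniformly over those $b$ for which all these $h$ have norm at most $\Delta$,
\begin{equation}\label{eq:grad}
G_i(b)=S_i-V_ib+O_\P(\rho_i^2+\|b\|^2),
\end{equation}
where
\[
S_i=\frac1K\sum_{j\in\N_i}\Pi_{ij}'(A_j\xi_j-\Omega_ja_{ij}),\qquad
V_i=\frac1K\sum_{j\in\N_i}\Pi_{ij}'\Omega_j\Pi_{ij}.
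\]

By \eqref{eq:avg} and the lower bound on $\Omega_j$, we have
$\|S_i\|\le C\rho_i$ and $V_i\succeq cI$ for all $i$, on an event of arbitrarily
high probability. On this event and on the sphere $\|b\|=2C\rho_i/c$,
\eqref{eq:grad} gives $b'G_i(b)\le\|b\|\{-C\rho_i+O_\P(\rho_i^2)\}$, which is
negative w.p.a.\ 1. By concavity, maximizers exist and all lie inside the
sphere. For any maximizer $\wh b$, the equation $G_i(\wh b)=0$ now gives
$\wh b=V_i^{-1}S_i+O_\P(\rho_i^2)$. Since
$\wh\kappa_i-\kappa_i=a_{ii}+\Pi_{ii}\wh b$, we obtain \eqref{eq:lin} with
\[
W_{ij}=\Pi_{ii}V_i^{-1}\Pi_{ij}'A_j,\qquad
\tau_i=a_{ii}+\frac1K\sum_{j\in\N_i}
\big(W_{ij}\E[\xi_j\mid\F]-\Pi_{ii}V_i^{-1}\Pi_{ij}'\Omega_ja_{ij}\big).
\]
As $\E[\xi_j\mid\F]=\xi_j-\bar\xi_j$, \eqref{eq:avg} shows that both $\tau_i$
and the average in \eqref{eq:lin} are $O_\P(\rho_i)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

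The true indices are bounded and the inverse links are locally Lipschitz, so the
result follows from $\wh\kappa_i-\kappa_i=O_\P(\rho_i)=o_\P(1)$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Let $a_i$ be the larger of its two values in Lemma \ref{lem:lin}, and define
$\rho_i$ accordingly. Since $a_i$ is $\F$-measurable, the conditional Markov
inequality gives $\E_n[\|\xi_i\|a_i^2]\lp\E_n[a_i^2]$, and also
$\E_n[\|\xi_i\|]\lp1$. Thus \eqref{eq:rate} implies
\begin{equation}\label{eq:quad}
\sqrt n\,\E_n[(1+\|\xi_i\|)\rho_i^2]=o_\P(1).
\end{equation}
Because $d_i(s)-\omega_id_i(t)=v_{i,s}-\omega_iv_{i,t}$, we have the identity
\begin{equation}\label{eq:id}
\begin{split}
\wh\pi(\wh\theta-\theta)-\pi\E_n[\varphi_i]
={}&\E_n[(v_{i,s}-\omega_iv_{i,t})(\wh\zeta_i-\zeta_i)]
 +\E_n[d_i(t)\epsilon_i(\wh\omega_i-\omega_i)]\\
&-\E_n[d_i(t)(\wh\omega_i-\omega_i)(\wh\zeta_i-\zeta_i)].
\end{split}
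\end{equation}
By Assumption \ref{as:qmle} and overlap, $\zeta_i$ and $\omega_i$ are functions
of their indices with bounded first and second derivatives near the true values.
Their estimation errors are therefore $O_\P(\rho_i)$, and the last term of
\eqref{eq:id} is $o_\P(n^{-1/2})$. By Taylor's theorem and \eqref{eq:quad}, each
of the other two terms equals
\[
\E_n[\xi_i'C_i(\wh\kappa_i-\kappa_i)]+o_\P(n^{-1/2})
\]
for the relevant index and some bounded $\F$-measurable matrices $C_i$.

Substitute \eqref{eq:lin}, discard its remainder by \eqref{eq:quad}, and replace
the leading factor $\xi_i$ by $\tilde\xi_i$. The last change costs
$O_\P(\m\,\E_n[\rho_i])=o_\P(n^{-1/2})$. With
$Q_{ij}=\tilde\xi_i'C_iW_{ij}\bar\xi_j$, what is left after multiplication by
$\sqrt n$ is
\[
\frac1{\sqrt n}\sum_{i}\tilde\xi_i'C_i\tau_i
+\frac1{K\sqrt n}\sum_{i}Q_{ii}
+\frac1{K\sqrt n}\sum_{i}\sum_{j\in\N_i\setminus\{i\}}Q_{ij}
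=:I_1+I_2+I_3 .
\]
Given $\F$, the terms of $I_1$ are independent and centered. In $I_3$ we have
$\E[Q_{ij}Q_{kl}\mid\F]=0$ unless $\{i,j\}=\{k,l\}$, since otherwise some unit
appears exactly once. At most $2nK$ products remain, however the neighborhoods
overlap. Therefore
\[
\E[I_1^2\mid\F]\lp\E_n[\|\tau_i\|^2],\qquad
\E[|I_2|\mid\F]\lp\frac{\sqrt n}{K},\qquad
\E[I_3^2\mid\F]\lp\frac1K .
\]
All three bounds vanish, the second because $K^{-1}\le\delta^{-2}$. Hence
\begin{equation}\label{eq:final}
\sqrt n\,\wh\pi(\wh\theta-\theta)=\frac{\pi}{\sqrt n}\sum_{i=1}^n\varphi_i+o_\P(1).
\end{equation}

The $\varphi_i$ are i.i.d.\ and satisfy $|\varphi_i|\lp1+|\epsilon_i|$. So
$\E_n[\varphi_i^2]\lp1$, and the strong law of large numbers forces
$\E[\varphi_i^2]<\infty$. Unconfoundedness gives $\E[\varphi_i]=0$. By the
central limit theorem,
$n^{-1/2}\sum_i\varphi_i\rightsquigarrow\mathsf N(0,\sigma^2)$. Since
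$\wh\pi\to_\P\pi>0$, \eqref{eq:final} proves (a).

Finally, let $\wh\varphi_i$ be $\varphi_i$ with every unknown replaced by its
estimate. As $d_i(s)d_i(t)=0$, we have $\wh\sigma^2=\E_n[\wh\varphi_i^2]$.
Theorem \ref{thm:rate} and part (a) give
$|\wh\varphi_i-\varphi_i|=o_\P(1+|\epsilon_i|)$, so
$\E_n[(\wh\varphi_i-\varphi_i)^2]=o_\P(1)$ and $\wh\sigma^2\to_\P\sigma^2$.
Slutsky's theorem proves (b). \qed

\end{document}
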